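# Exact convergence rates for the Markov chain approximation of optimal harvesting and stocking in a switching environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hening, Tran and Ungureanu proved that a Markov chain approximation of the discounted harvesting–stocking problem converges as the mesh $h$ tends to zero. We find the rate for time-homogeneous models with noise comparable to the population size, a drift satisfying logistic-type growth bounds, and a bounded price-cost function that is Lipschitz in the population size. The discount rate $\delta>0$ is arbitrary. If both harvesting and stocking are available, the error in the value and the loss from using the computed strategy are $O(h)$. This order is optimal for the value.

Without stocking we also assume that the coefficients are smooth near zero, that revenue per unit harvested is bounded, and that inaction has zero payoff. The rate then depends on the two points $-\eta<0<\theta$ at which the moment Lyapunov exponent at extinction equals $\delta$. At positive population sizes both errors are $O(h)$, $O(h\log(1/h))$ or $O(h^{\theta+\eta})$, according as $\theta+\eta$ is greater than, equal to or less than one. In the last two cases the value error has exactly this order in every model where harvesting is profitable somewhere. Every order in $(0,1)$ occurs for the logistic equation.

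## 1. Introduction

Whoever exploits a wild population has to weigh present income against future stock. For one species in a fixed noisy environment this problem can often be solved explicitly (Lungu and Øksendal 1997; Alvarez and Shepp 1998). When the environment switches between regimes, or prices and costs are nonlinear, one has to compute. It then matters how far the computed value and strategy are from the optimal ones.

Hening, Tran and Ungureanu (2022), henceforth HTU, treat such problems by the Markov chain approximation method (Kushner and Dupuis 2001; Song, Yin and Zhang 2006). Their main theorem says that the value $V^h$ of the chain converges to the true value $V$, and that near-optimal strategies of the chain are near-optimal for the population. The proof is by weak convergence and gives no rate. Related harvesting schemes are studied by Hening and Tran (2020) and Tran, Bich and Yin (2021).

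Rates are known in neighbouring settings. Krylov (2005) obtained the order $1/2$ for degenerate Bellman equations with Lipschitz data on the whole space, with a large discount rate in the stationary case. Barles and Jakobsen (2007) treat general monotone schemes. Dong and Krylov (2007) and Picarelli, Reisinger and Rotaetxe Arto (2020) handle Dirichlet problems that admit a smooth barrier. For switching diffusions, Song and Yin (2009) give rates for problems with stopping times in the cost, and Pradhan and Rathia (2026) do so for Euler approximations of nondegenerate finite-horizon problems. Inoue et al. (2023) prove first-order convergence of the upwind scheme for deterministic problems on a circle, assuming that the value function has Lipschitz derivatives.

These results do not cover the harvesting problem. It has a state constraint at the point where the noise and the natural growth both vanish. Its discount rate is small, and its value function need not be Lipschitz.

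Under Assumption 2.1 below, which adds growth, nondegeneracy and regularity conditions to those of HTU, our contributions are the following.

1. With stocking, the value error is $O(h)$, uniformly down to extinction. No concavity of the data or smoothness of $V$ is assumed, and the order cannot be improved.
2. Without stocking, the error at positive population sizes is $O(h^{\min(1,\theta+\eta)})$, with an extra logarithm when $\theta+\eta=1$. We prove a matching lower bound for every nontrivial model with $\theta+\eta\le1$.
3. The same upper bounds hold for the loss incurred when the chain's optimal feedback is applied to the actual population.

Several of our tools are borrowed. Inserting an interpolant of the discrete solution into the continuous equation is the usual starting point of a posteriori analysis (see Kopteva 2001). Reusing a maximizer at other grid points is the standard route to discrete semiconcavity, as in Inoue et al. (2023). Perron eigenvalues are commonly used to describe moments of switching diffusions (see Bardet, Guérin and Malrieu 2010). The loss of order resembles the pollution of finite element solutions by a re-entrant corner (Wahlbin 1984).

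Section 2 contains the model and the theorems, Section 3 gives examples, and Section 4 discusses the results. The proofs are in the appendices.

## 2. Model and Results

Let $\alpha(t)$ be an irreducible Markov chain on a finite set $\mathcal M$ with generator $Q=(q_{\alpha\alpha'})$, and let $B$ be an independent Brownian motion. The population follows
$$dX(t)=\big(b(X(t),\alpha(t))-U(t)\big)\,dt+\sigma(X(t),\alpha(t))\,dB(t).\tag{2.1}$$
Positive $U$ means harvesting and negative $U$ means stocking. A strategy is admissible if it is progressively measurable, keeps $X\ge0$, and takes values in a given compact set $\mathcal U$. Throughout, $0\in\mathcal U$ and $\max\mathcal U>0$. We say that *stocking is available* if $\min\mathcal U<0$.

Given a price-cost function $p$ and a discount rate $\delta>0$, the value function is
$$V(x,\alpha)=\sup_U\ \mathbb E_{x,\alpha}\int_0^\infty e^{-\delta t}p(X(t),\alpha(t),U(t))\,dt .$$
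Primes denote derivatives in $x$.

**Assumption 2.1.** There is $L\ge1$ such that the following hold for all $\alpha\in\mathcal M$, $u\in\mathcal U$ and $x\ge0$.

(a) $b(0,\alpha)=\sigma(0,\alpha)=0$. The function $\sigma(\cdot,\alpha)$ is $L$-Lipschitz and $|\sigma(x,\alpha)|\ge x/L$. The function $b(\cdot,\alpha)$ is locally Lipschitz, $b\le L$, and $|b'|\le L(1+x)$ almost everywhere.

(b) $p$ is continuous, $|p|\le L$, and $p(\cdot,\alpha,u)$ is $L$-Lipschitz.

(c) If stocking is not available, then $b(\cdot,\alpha)$ and $\sigma(\cdot,\alpha)$ are $C^2$ on a neighbourhood of $0$ in $[0,\infty)$, $p(x,\alpha,0)=0$, and $p(x,\alpha,u)\le Lu$.

**Remark 2.2.** Part (a) holds for the Verhulst–Pearl and Nisbet–Gurney models of HTU. The conditions on $p$ in (c) hold when the price is bounded and the cost is nonnegative and vanishes at $u=0$. The set $\mathcal U$ may be finite.

### 2.1. Numerical scheme

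We use the chain of HTU without change. It lives on $S_h\times\mathcal M$, where $S_h=\{x_k=kh:k\ge0\}$. Put
$$Z=\sigma^2+h|b-u|-h^2q_{\alpha\alpha}+h,\qquad \Delta t=h^2/Z .$$
Under the control $u$, a step from $(x,\alpha)$ lasts $\Delta t$ and leads

- to $(x\pm h,\alpha)$ with probability $(\sigma^2/2+h(b-u)^\pm)/Z$;
- to $(x,\alpha')$, $\alpha'\ne\alpha$, with probability $h^2q_{\alpha\alpha'}/Z$;
- back to $(x,\alpha)$ with probability $h/Z$.

At $x=0$ only controls $u\le0$ are feasible. The value $V^h$ is the supremum of $\mathbb E\sum_m e^{-\delta t_m}p\,\Delta t_m$, where $t_m$ is the time elapsed before step $m$. With $\mathsf P^u$ denoting the transition operator, it satisfies
$$V^h=\max_u\big[e^{-\delta\Delta t}\,\mathsf P^uV^h+p\,\Delta t\big].\tag{2.2}$$

Let $u^h(x_k,\alpha)$ be any maximizer in (2.2). Define the cells $I_0=[0,h/2)$ and $I_k=[x_k-h/2,x_k+h/2)$ for $k\ge1$, and set $\hat u(x,\alpha)=u^h(x_k,\alpha)$ on $I_k$. The feedback $U(t)=\hat u(X(t),\alpha(t))$ is admissible for (2.1); see Appendix A. Write $\widehat J^h(x,\alpha)$ for its payoff. We estimate the sum of two nonnegative errors,
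$$\mathrm{err}_h=|V^h-V|+(V-\widehat J^h).$$

### 2.2. Harvesting with stocking

**Theorem 2.3.** *Suppose Assumption 2.1 holds and stocking is available. There are $C,h_0>0$, depending only on $L,\mathcal U,Q,\delta$, such that*
$$\mathrm{err}_h(x,\alpha)\le Ch(1+x)\qquad\text{for all }h\le h_0\text{ and }(x,\alpha)\in S_h\times\mathcal M .$$

The Lipschitz condition on $p$ can be removed at the natural price.

**Corollary 2.4.** *In Theorem 2.3, assume of $p$ only that it is continuous and $|p|\le L$. Let $\omega$ be its modulus of continuity in $x$, taken uniformly in $(\alpha,u)$. Then $\mathrm{err}_h\le C(h+\omega(h))(1+x)$.*

### 2.3. Harvesting without stocking

Put $\mu_\alpha=b'(0,\alpha)$ and $\varsigma_\alpha=\sigma'(0,\alpha)\neq0$. For $\gamma\in\mathbb R$, let $\Lambda(\gamma)$ be the Perron eigenvalue of
$$G(\gamma)=Q+\operatorname{diag}\big(\mu_\alpha\gamma+\tfrac12\varsigma_\alpha^2\gamma(\gamma-1)\big).$$
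This is the growth rate of the $\gamma$-th moment of the population linearized at zero.

The Perron eigenvalue is a convex nondecreasing function of the diagonal entries (Cohen 1981) and is at least as large as each of them. Hence $\Lambda$ is convex and tends to $+\infty$ at both ends. Since $\Lambda(0)=0$, there are unique $\theta,\eta>0$ with
$$\Lambda(\theta)=\Lambda(-\eta)=\delta .$$
Define
$$\mathcal E(h)=\begin{cases}h,&\theta+\eta>1,\\ h\log(1/h),&\theta+\eta=1,\\ h^{\theta+\eta},&\theta+\eta<1.\end{cases}$$
If $p\le0$ everywhere, then $V=V^h=0$ and doing nothing is optimal. We exclude this case.

**Theorem 2.5.** *Suppose Assumption 2.1 holds, stocking is not available, and $\sup p>0$. The following hold on $S_h\times\mathcal M$ for all sufficiently small $h$, with positive constants independent of $h$.*

*If $\theta\ge1$, then $\mathrm{err}_h\le Ch(1+x)$. If $\theta<1$, then:*

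*(a) For every $r>0$, $\ \mathrm{err}_h(x,\alpha)\le C_r\,\mathcal E(h)(1+x)$ for $x\ge r$.*

*(b) If $\theta+\eta\le1$, then for every $0<r<R<\infty$,*
$$V(x,\alpha)-V^h(x,\alpha)\ge c_{r,R}\,\mathcal E(h)\qquad\text{for }r\le x\le R .$$
*If $\theta+\eta>1$, the same holds for $R\le R_0$, where $R_0>0$ depends on the model.*

*(c) $\ ch^\theta\le\max_{x\le1,\ \alpha}|V-V^h|\le Ch^\theta$.*

***Biological interpretation.*** *An unharvested diffusion never reaches zero. The chain can step from $h$ to $0$, and without stocking it stays there. When $\theta<1$, a population of size $h$ is worth about $h^\theta$, and the discounted chance of falling that low is about $h^\eta$. Heuristically, these spurious extinctions cost $h^{\theta+\eta}$. With stocking they can be reversed at a cost of order $h$.*

## 3. Examples

### 3.1. The Verhulst–Pearl system

Let $b=x(\mu_\alpha-\kappa_\alpha x)$ and $\sigma=\varsigma_\alpha x$, with $\kappa_\alpha,\varsigma_\alpha>0$. Take $p=u$ or $p=u-u^2/2$, as in HTU. With stocking, Theorem 2.3 gives an $O(h)$ error for all parameter values.

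Now forbid stocking and consider one regime, with stochastic growth rate $r_0=\mu-\varsigma^2/2$. Then $\Lambda(\gamma)=r_0\gamma+\varsigma^2\gamma^2/2$, so
$$\theta+\eta=2\varsigma^{-2}\sqrt{r_0^2+2\delta\varsigma^2}.$$
For the values $\delta=0.02$ and $\varsigma=1$ used by HTU, the order is below one exactly when $r_0^2<0.21$. The choice $\mu=0.65$ describes a persistent population with $\theta=0.1$ and $\eta=0.4$. Its value error has exact order $h^{1/2}$ at every positive size, and $h^{1/10}$ in the maximum norm on $[0,1]$.

For $\mu=1/2$, $\varsigma=1$ and $0<\delta<1/8$, the order is $\sqrt{8\delta}$. This takes every value in $(0,1)$.

### 3.2. The first order is attained with stocking

**Proposition 3.1.** *Suppose Assumption 2.1(a) holds and stocking is available. Let*
$$p=(\sigma^2/2-b+u)e^{-x}+\delta(1-e^{-x})-|u|,$$
*which is bounded, continuous and Lipschitz in $x$. On any compact set of population sizes where no $b(\cdot,\alpha)$ vanishes, $V-V^h\ge ch$ at the grid points for small $h$.*

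## 4. Discussion

The option to stock changes the accuracy of the numerical method as well as the optimal strategy. With it, the scheme is of first order. Without it, the scheme underestimates the value of a population whose growth is weak relative to its noise, and refining the mesh may help very little. In particular, no single positive order holds for all the models covered by the theorem of HTU.

Our lower bounds concern the value. We do not claim that the bounds on the loss $V-\widehat J^h$ are optimal. We also do not treat the seasonal, variable-effort and random-price extensions of HTU, the Gompertz drift, or the truncation of the grid at a finite population size.

## References

Alvarez, L. H. R. and Shepp, L. A. (1998). Optimal harvesting of stochastically fluctuating populations. *J. Math. Biol.* 37, 155–177.

Bardet, J.-B., Guérin, H. and Malrieu, F. (2010). Long time behavior of diffusions with Markov switching. *ALEA* 7, 151–170.

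Barles, G. and Jakobsen, E. R. (2007). Error bounds for monotone approximation schemes for parabolic Hamilton–Jacobi–Bellman equations. *Math. Comp.* 76, 1861–1893.

Cohen, J. E. (1981). Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proc. Amer. Math. Soc.* 81, 657–658.

Dong, H. and Krylov, N. V. (2007). The rate of convergence of finite-difference approximations for parabolic Bellman equations with Lipschitz coefficients in cylindrical domains. *Appl. Math. Optim.* 56, 37–66.

Gilbarg, D. and Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Hening, A. and Tran, K. Q. (2020). Harvesting and seeding of stochastic populations: analysis and numerical approximation. *J. Math. Biol.* 81, 65–112.

Hening, A., Tran, K. Q. and Ungureanu, S. C. (2022). The effects of random and seasonal environmental fluctuations on optimal harvesting and stocking. *J. Math. Biol.* 84; arXiv:2109.13169.

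Inoue, D., Hamamuki, N., Ito, Y., Kashiwabara, T., Saito, N. and Yoshida, H. (2023). Convergence analysis of an upwind finite-difference scheme for Hamilton–Jacobi–Bellman equations. arXiv:2301.06415, revised version.

Kopteva, N. (2001). Maximum norm a posteriori error estimates for a one-dimensional convection-diffusion problem. *SIAM J. Numer. Anal.* 39, 423–441.

Krylov, N. V. (2005). The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Appl. Math. Optim.* 52, 365–399.

Kushner, H. J. and Dupuis, P. (2001). *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd edn. Springer.

Lungu, E. M. and Øksendal, B. (1997). Optimal harvesting from a population in a stochastic crowded environment. *Math. Biosci.* 145, 47–75.

Picarelli, A., Reisinger, C. and Rotaetxe Arto, J. (2020). Some regularity and convergence results for parabolic Hamilton–Jacobi–Bellman equations in bounded domains. *J. Differential Equations* 268; arXiv:1710.11284.

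Pradhan, S. and Rathia, D. (2026). On the approximation of optimal control in regime-switching diffusions. arXiv:2607.07896.

Song, Q. S. and Yin, G. (2009). Rates of convergence of numerical methods for controlled regime-switching diffusions with stopping times in the costs. *SIAM J. Control Optim.* 48, 1831–1857.

Song, Q. S., Yin, G. and Zhang, Z. (2006). Numerical methods for controlled regime-switching diffusions and regime-switching jump diffusions. *Automatica* 42, 1147–1157.

Tran, K. Q., Bich, L. T. N. and Yin, G. (2021). Harvesting of a stochastic population under a mixed regular-singular control formulation. arXiv:2110.14418.

Wahlbin, L. B. (1984). On the sharpness of certain local estimates for $\mathring H^1$ projections into finite element spaces: influence of a reentrant corner. *Math. Comp.* 42, 1–8.

Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.* 22, 129–149.

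## Appendix A. The Discrete Equation and A Priori Bounds

Throughout the appendices $h$ is small. The positive constants $c,C$ do not depend on $h,x,\alpha,u$, and $f\asymp g$ means $cg\le f\le Cg$. Put $a=\sigma^2/2$, so that $a\asymp x^2$ and $|a'|\le Cx$. With $D^\pm$ the one-sided difference quotients, define
$$\mathcal A^uf=af''+(b-u)f'+Qf-\delta f,$$
$$\mathcal A_h^uf=aD^+D^-f+(b-u)^+D^+f-(b-u)^-D^-f+Qf-\delta f .$$

Since $\Delta t\le h$, we have $|V^h|\le Le^{\delta h}/\delta$. Subtract $V^h$ inside the maximum in (2.2) and multiply by $e^{\delta\Delta t}/\Delta t$. This gives, with the same maximizers,
$$\max_u\,(\mathcal A_h^uV^h+p^h)=0,\qquad p^h=e^{\delta\Delta t}p-\frac{e^{\delta\Delta t}-1-\delta\Delta t}{\Delta t}V^h=p+O(h).\tag{A.1}$$
From now on $p^h$ is regarded as a given function. Without stocking, we have for $x>0$
$$\mathcal A_h^uf\le\mathcal A_h^0f-u\min(D^+f,D^-f),\qquad p^h(u)\le p^h(0)+2Lu .\tag{A.2}$$
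The second inequality follows from $p\le Lu$ and $|\Delta t(u)-\Delta t(0)|\le hu$.

Fix $\Phi(x)=x+C_0$, with $C_0\ge1$ so large that $\mathcal A^u\Phi=\mathcal A_h^u\Phi\le-\delta\Phi/2$. Call $f$ a *supersolution* at a point if $\max_u(\mathcal A_h^uf+p^h)\le0$ there, and a *subsolution* if this maximum is nonnegative.

**Lemma A.1.** *Let $S\subset S_h$. If $f$ is bounded below, is a supersolution on $S\times\mathcal M$, and satisfies $f\ge V^h$ at the neighbours of $S$ outside $S$, then $f\ge V^h$ on $S\times\mathcal M$. The reversed statement holds for subsolutions that are bounded above.*

*Proof.* Otherwise $e=V^h-f-\varepsilon\Phi$ has a positive maximum at a point of $S\times\mathcal M$ for some $\varepsilon>0$. There $\mathcal A_h^ue<0$ for every feasible $u$, whereas $\mathcal A_h^{u^h}e>0$. For subsolutions, use $f-V^h-\varepsilon\Phi$ and a maximizer for $f$. ∎

**The feedback.** A scalar equation with bounded measurable drift, and with a bounded Lipschitz diffusion coefficient bounded away from zero, has a unique strong solution (Zvonkin 1974). Between switches this applies locally on $(0,\infty)$. On $I_0$ the coefficients are Lipschitz, and at $0$ the noise vanishes and the drift is nonnegative. The local solutions therefore patch together to a nonnegative strong Markov solution. The function $\Phi$ rules out explosion.

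We will also use the usual verification argument, which rests on Itô's formula for functions with a locally Lipschitz derivative.

- If $f$ is bounded below and $\mathcal A^uf+p\le0$ everywhere for all $u$, then $V\le f$.
- If $f$ is bounded above, $\mathcal A^{\hat u}f+p\ge0$ on an open interval, and $f$ is continuous with $f\le\widehat J^h$ at the finite endpoints, then $f\le\widehat J^h$ on the interval.

**Notation.** Fix a regime and suppress it. A subscript $k$ means evaluation at $x_k$. Put
$$\zeta_k=D^+V^h(x_k),\qquad w_k=\frac{\zeta_k-\zeta_{k-1}}h,\qquad y_k=a_kw_k,\qquad y_0=0,$$
$$u_k=u^h(x_k),\qquad\beta_k=b_k-u_k,\qquad f_k(u)=\big(p^h(u)+QV^h-\delta V^h\big)(x_k),$$
$$s_k(u)=(b_k-u)^+\zeta_k-(b_k-u)^-\zeta_{k-1}+f_k(u).$$
Then $|f_k|\le C$, and (A.1) reads
$$y_k+s_k(u)\le0\ \text{ for feasible }u,\qquad y_k+s_k(u_k)=0 .\tag{A.3}$$

**Lemma A.2.** *For every $r>0$, $\ |\zeta_{k-1}|+|\zeta_k|+|w_k|\le C_r/x_k$ whenever $x_k\ge r$.*

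*Proof.* The equality in (A.3) is
$$(a_j+h\beta_j^-)\zeta_{j-1}=(a_j+h\beta_j^+)\zeta_j+hf_j(u_j).$$
Since $\beta_j^+\le C$, it gives
$$|\zeta_{j-1}|\le(1+Ch/x_j^2)|\zeta_j|+Ch/x_j^2 .$$
It also gives $|\zeta_j|\le Ch/x_j^2$ whenever $\zeta_{j-1}\zeta_j\le0$. If instead $\zeta_k,\dots,\zeta_{2k}$ all have one sign, the boundedness of $V^h$ bounds their average by $C/x_k$.

In either case $|\zeta_j|\le C/x_k$ for some $j\in[k,2k]$. Iterating from $j$ downwards and using $\sum_{i>k}h/x_i^2\le1/x_k$ bounds $\zeta_k$ and $\zeta_{k-1}$. Finally, (A.3) and $|b|\le C(1+x^2)$ give $|y_k|\le C_rx_k$. ∎

When stocking is not available, let $\mathbf e(\gamma)$ be the positive Perron vector of $G(\gamma)$ whose entries sum to one. It is smooth in $\gamma$. Put $\phi_\gamma(x,\alpha)=x^\gamma\mathbf e_\alpha(\gamma)$. Let $\mathcal A_*$ be $\mathcal A^0$ with $a$ and $b$ replaced by $\varsigma_\alpha^2x^2/2$ and $\mu_\alpha x$. Then, for $0<x\le1$,
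$$\mathcal A_*\phi_\gamma=(\Lambda(\gamma)-\delta)\phi_\gamma,\qquad\mathcal A^0\phi_\gamma=(\Lambda(\gamma)-\delta+O(x))\phi_\gamma .\tag{A.4}$$
The first identity holds for all $x>0$.

**Lemma A.3.** *We always have $\zeta_k\ge-C$. If stocking is available, or if it is not and $\theta\ge1$, then $\zeta_k\le C$. In the remaining case, for $0<x_k\le1$,*
$$0\le V^h(x_k)\le Cx_k^\theta,\qquad\max(\zeta_{k-1},\zeta_k)\le Cx_k^{\theta-1},\qquad w_k\le Cx_k^{\theta-2}.$$

*Proof.* Take $u=\max\mathcal U$ in (A.3). Near zero $b-u\le-c$, so $\zeta_{k-1}<-C$ forces $y_k<0$. Thus $\zeta_{k-1}\ge\min(\zeta_k,-C)$, and the lower bound follows by downward induction from Lemma A.2.

If stocking is available, $u=\min\mathcal U$ gives in the same way $\zeta_0\le C$ and $\zeta_k\le\max(\zeta_{k-1},C)$ near zero. This proves the upper bound in that case.

Suppose stocking is not available, and put $\vartheta=\min(\theta,1)$. Clearly $V^h\ge0=V^h(0)$. Let $\Omega=\phi_1$ if $\theta>1$, and let $\Omega=\phi_\theta-M\phi_{\theta+1}$ with $M$ large if $\theta\le1$. By (A.4) there is $\rho>0$ with
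$$\mathcal A^0\Omega\le0,\qquad\Omega\asymp x^\vartheta,\qquad\Omega'\ge c\qquad\text{on }(0,2\rho].\tag{A.5}$$
Both $\Omega$ and $\Omega''$ are concave. Hence $D^+\Omega\le\Omega'\le D^-\Omega$ and $D^+D^-\Omega\le\Omega''$, so $\mathcal A_h^0\Omega\le0$ at the grid points of $(0,\rho)$. By (A.2), $C\Omega+Ch$ is a supersolution there. Lemma A.1 gives $V^h\le Cx^\vartheta$ on $S_h$.

Taking $u=0$ in (A.3) now gives, for $0<x_j\le1$,
$$y_j\le Cx_j(|\zeta_j|+|\zeta_{j-1}|)+Cx_j^\vartheta .\tag{A.6}$$
Fix $k$ and put $t_j=\zeta_j+Cx_k^{\vartheta-1}$, with $C$ so large that $t_j\ge|\zeta_j|+x_k^{\vartheta-1}$. If $k$ exceeds a suitable constant, (A.6) yields $t_j\le(1+C/k)t_{j-1}$ for $k/2<j\le k$. So $t_k$ is at most a constant times the average of these $t_j$, and that average is $O(x_k^{\vartheta-1})$. For bounded $k$, use $\zeta_k\le V^h(x_{k+1})/h$. The bound on $w_k$ follows from (A.6). ∎

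## Appendix B. Interpolation and First-Order Convergence

Define $W(x)=V^h(0)+\zeta_0x$ on $I_0$, and on $I_k$ for $k\ge1$ put
$$W(x)=V^h(x_k)+\tfrac12(\zeta_{k-1}+\zeta_k)(x-x_k)+\tfrac12w_k\big((x-x_k)^2+h^2/4\big).$$
This function is bounded and $C^1$, and $W'(x_k+h/2)=\zeta_k$.

For $x\in I_k$ with $k\ge1$, let $d\in[0,h]$ be the distance from $x$ to the right end of $I_k$ if $b_k-u\ge0$, and to the left end otherwise. Let $\bar\zeta_k$ be the maximum of $|\zeta_{k-1}|+|\zeta_k|$ over the regimes. Direct substitution gives
$$\mathcal A^uW+p=y_k+s_k(u)-d\,|b_k-u|\,w_k+O\big(h+hx_k|w_k|+h(1+x_k)\bar\zeta_k\big).\tag{B.1}$$
In particular, by Lemma A.2,
$$|\mathcal A^uW+p-y_k-s_k(u)|\le C_rh\Phi\qquad\text{if }x_k\ge r.\tag{B.2}$$

In the rest of this appendix we assume that $|\zeta_k|\le C$ for all $k$ and all regimes. By Lemma A.3 this covers Theorem 2.3 and the case $\theta\ge1$ of Theorem 2.5. The difficulty is the term $d|b_k-u|w_k$, for which there is no evident $O(h)$ bound near zero. We control its negative part pointwise and its positive part along trajectories.

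### B.1. Second differences

On $[0,3]$ we have $|f_j(u)-f_k(u)|+|b_j-b_k|\le C|x_j-x_k|$. Using the control $u_k$ in (A.3) at $x_j$ therefore gives, for $j\ge1$ and $k\ge0$,
$$y_j+\beta_k^+(\zeta_j-\zeta_k)+\beta_k^-(\zeta_{k-1}-\zeta_{j-1})\le y_k+L_1|x_j-x_k|\tag{B.3}$$
with a constant $L_1$. Call $k$ *rising* if $\beta_k\ge0$ and *falling* otherwise. The state constraint makes $0$ rising.

Suppose $k\ge1$, $u\ne0$ and $|b|\le|u|/2$ on $[0,2x_k]$. Then $b-u$ has the sign of $-u$ at $x_k$ and at both neighbours, so
$$s_j(u)=s_k(u)-h|b_k-u|w_k+O(h),\qquad j=k+\operatorname{sgn}u .\tag{B.4}$$

**Lemma B.1.** *For grid points in $[0,3/2]$ the following hold.*

*(a) If $k$ is rising, then $(1+h\beta_k/a_{k+1})\,y_{k+1}^+\le y_k^++L_1h$. If $k\ge2$ is falling, then $(1+h|\beta_k|/a_{k-1})\,y_{k-1}^+\le y_k^++L_1h$.*

*(b) If $k$ is rising and $k+1$ is falling, then for all $j$,*
$$y_j^+\le\min(y_k^+,y_{k+1}^+)+L_1|x_j-x_k|+2L_1h .$$

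*(c) $|y_k|\le Cx_k$.*

*(d) $s_k(u)\le Cx_k^2/|u|$ for $k\ge1$ and $u\ne0$.*

*Proof.* Part (a) is (B.3) with $j=k\pm1$.

(b) If $y_j>0$, then $\zeta_j>\zeta_{j-1}$, so $\zeta_j\ge\zeta_k$ or $\zeta_{j-1}\le\zeta_k$. In the first case (B.3) gives $y_j\le y_k+L_1|x_j-x_k|$. In the second it gives the same with $k+1$ in place of $k$. By (a), $|y_k^+-y_{k+1}^+|\le L_1h$, and the claim follows.

(c) By (a), $y_k^+\le L_1x_k$ up to the first falling index. By (b), $y_j^+\le3L_1x_j$ beyond it.

For the lower bound, suppose $k\ge1$ and $y_k\le-2L_1x_k$. If $k$ is rising, (B.3) shows by downward induction that $\zeta_j\ge\zeta_k$ and $y_j\le y_k/2$ for $j=k,\dots,1$. Hence $\zeta_0-\zeta_k\ge c|y_k|/x_k$. If $k$ is falling, upward induction gives $\zeta_{j-1}\le\zeta_{k-1}$ and $y_j\le y_k/2$ for $j=k,\dots,2k$. Hence $\zeta_{k-1}-\zeta_{2k}\ge c|y_k|/x_k$. The slopes are bounded, so (c) follows.

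(d) Suppose $s_k(u)-Mx_k^2/|u|$ has a positive maximum over $0<x_k\le3/2$, attained at $k$. By (c) and (A.3), $s_k(u)\le Cx_k$, so $x_k\le C|u|/M$. For large $M$, (B.4) therefore applies and $x_j\le3/2$. Maximality gives
$$s_j(u)-s_k(u)\le M(x_j^2-x_k^2)/|u|\le3Mhx_k/|u|\le Ch .$$
This also holds if $j=0$, since then $u<0$ and $s_0(u)\le0$.

On the other hand, $-w_k\ge s_k(u)/a_k\ge cM/|u|$. So (B.4) gives $s_j(u)-s_k(u)\ge(cM-C)h$. The two bounds are incompatible for large $M$. ∎

By (c) and Lemma A.2, the remainder in (B.1) is $O(h)$.

**Lemma B.2.** *$\mathcal A^uW+p\le Ch\Phi$ on $[0,\infty)\times\mathcal M$ for all $u\in\mathcal U$.*

*Proof.* For $x_k>1$ use (B.2). On $I_0$ the left side is $s_0(u)+O(h)$ if $u\le0$, and $s_1(u)+O(h)$ if $u>0$. Here $s_0(u)\le0$ and $s_1(u)\le-y_1\le Ch$.

Let $0<x_k\le1$ and let $M$ be a large constant. If $-|b_k-u|w_k\le M$, the claim follows from (B.1) and (A.3). Otherwise $w_k<0$, and $|w_k|\le C/x_k$ forces $|u|\ge(cM-C)x_k$. Thus (B.4) applies, and $y_k\le-cMx_k^2/|u|$. By (B.1), (B.4) and Lemma B.1(d), or by $s_0(u)\le0$ if $j=0$,
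$$\mathcal A^uW+p\le y_k+s_j(u)+Ch\le(C-cM)x_k^2/|u|+Ch\le Ch .\qquad∎$$

### B.2. The error along the computed feedback

Let $n=\lfloor1/h\rfloor$. Put $g=(d/h)|\beta_k|w_k^+$ on $I_k$ for $1\le k\le n$, where $d$ corresponds to $u_k$, and put $g=0$ elsewhere. By (A.3), (B.1), (B.2) and the computation on $I_0$ above,
$$\mathcal A^{\hat u}W+p\ge-Ch\Phi-hg .\tag{B.5}$$
We will show that the expected discounted integral of $g$ is bounded. There are about $\log(1/h)$ dyadic scales between $h$ and $1$, and the next lemma prevents their contributions from accumulating.

For $1\le k\le n+1$ put
$$v_k=x_kw_k^+,\qquad z_k=h|\beta_k|/\inf_{I_k}a,\qquad\lambda_k=\min(z_k,1).$$

**Lemma B.3.** *For every integer $k_0\ge1$ there are $\xi_0,\dots,\xi_n\in[-C,C]$ such that, for $1\le k\le n$,*
$$\xi_k-\xi_{k-1}\le\frac Ck-\lambda_k\times\begin{cases}(v_k+\xi_{k-1})^+,&k\text{ rising},\\ (v_k-\xi_k)^+,&k\text{ falling},\end{cases}\tag{B.6}$$
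*and, for $1\le i\le j\le n$,*
$$\sum_{k=i}^j\frac{\xi_k}k\ge-C\ \text{ if }i\ge k_0,\qquad\sum_{k=i}^j\frac{\xi_k}k\le C\ \text{ if }j\le k_0 .\tag{B.7}$$
*The constant $C$ does not depend on $k_0$.*

*Proof.* We have $v_k=(x_k/a_k)y_k^+\in[0,C]$ and $|(x/a)'|\le C/x^2$. Lemma B.1(a) therefore gives $\nu\in(0,1)$ with
$$v_{k\pm1}\le(1-\nu\lambda_k)v_k+C/k,$$
where the upper sign holds for rising $k$ and the lower sign for falling $k\ge2$. If $k$ is rising and $k+1$ is falling, Lemma B.1(b) gives
$$v_j\le\min(v_k,v_{k+1})+L_2|\log(j/k)|+C/k$$
for a constant $L_2$. For $j/k\notin[1/2,2]$ this only uses the boundedness of $v_j$.

Define
$$m_k=\max_{1\le j\le n+1}\big(v_j-L_2|\log(j/k)|\big).$$
Then $v_k\le m_k\le C$ and $|m_{k+1}-m_k|\le L_2/k$. If $k$ is rising and $k+1$ is falling, both $m_k$ and $m_{k+1}$ are at most $\min(v_k,v_{k+1})+C/k$.

*A sequence with sums bounded below.* Let $P_k=v_k$ for rising $k$ and $P_k=m_k$ for falling $k$. The preceding inequalities give a constant $C_1$ with
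$$P_{k+1}-P_k\le C_1/k-\nu\lambda_kv_k\mathbf 1_{\{k\text{ rising}\}} .$$
Put $N=2/\nu$ and $M=\max(L_2,NC_1)$, and define
$$F_1=P_1,\qquad F_{k+1}=\max(P_{k+1},F_k-M/k),\qquad\xi^R_{k-1}=(N+1)P_k-NF_k .$$
By induction $P_k\le F_k\le m_k$, so $\xi^R_{k-1}\le P_k$.

If $k$ is rising, then $\xi^R_k-\xi^R_{k-1}\le C/k-2\lambda_kv_k$ and $\xi^R_{k-1}\le v_k$, which gives (B.6). If $k$ is falling, then $\xi^R_{k-1}=m_k\ge v_k$ and $\xi_k^R\le m_{k+1}$. Hence
$$\xi^R_k-\xi^R_{k-1}+\lambda_k(v_k-\xi^R_k)^+\le(\xi^R_k-\xi^R_{k-1})^+\le L_2/k,$$
which is again (B.6).

Next,
$$F_{k+1}^2-F_k^2\le2F_{k+1}(F_{k+1}-F_k)\le2C_1\xi^R_k/k .$$
Indeed, if $F_{k+1}=P_{k+1}$, then $\xi^R_k=F_{k+1}$ and $F_{k+1}-F_k\le C_1/k$. Otherwise $F_{k+1}-F_k=-M/k$ and $\xi^R_k\ge-NF_{k+1}$. Summing shows that $\sum_{k=i}^j\xi^R_k/k\ge-C$ for all $i\le j$.

*A sequence with sums bounded above.* Reverse the order of the indices. Let $\tilde P_k=v_k$ for falling $k$ and $\tilde P_k=m_k$ for rising $k$, and define
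$$\tilde F_{n+1}=\tilde P_{n+1},\qquad\tilde F_k=\max(\tilde P_k,\tilde F_{k+1}-M/k),\qquad\xi^L_k=N\tilde F_k-(N+1)\tilde P_k,$$
with $\xi^L_0=0$. For $C_1$ large enough,
$$\tilde P_k-\tilde P_{k+1}\le C_1/k-\nu\lambda_{k+1}v_{k+1}\mathbf 1_{\{k+1\text{ falling}\}} .$$
The same computations give (B.6), which is trivial for $k=1$, and $\tilde F_k^2-\tilde F_{k+1}^2\le-2C_1\xi^L_k/k$. Thus $\sum_{k=i}^j\xi^L_k/k\le C$ for all $i\le j$.

*Combination.* Put $\xi_k=\chi_k\xi^R_k+(1-\chi_k)\xi^L_k$ with $\chi_k=k/(k+k_0)$. Condition (B.6) is convex in $(\xi_{k-1},\xi_k)$ and $|\chi_k-\chi_{k-1}|\le1/k$, so (B.6) persists with a larger constant. Since $\sum_{k\ge k_0}(1-\chi_k)/k\le2$ and $\sum_{k\le k_0}\chi_k/k\le1$, we obtain (B.7). ∎

**Lemma B.4.** *Under the feedback $\hat u$, $\ \mathbb E_{x,\alpha}\int_0^\infty e^{-\delta t}g(X(t),\alpha(t))\,dt\le C$ for all $(x,\alpha)$.*

*Proof.* The switching times $T_m$, with $T_0=0$, satisfy $\sum_{m\ge0}\mathbb Ee^{-\delta T_m}\le1+\max_\alpha|q_{\alpha\alpha}|/\delta$. By the strong Markov property it suffices to prove the bound, uniformly in $x$, with the regime frozen.

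Apply Lemma B.3 with $k_0$ the index of the cell containing $x$, or with $k_0=1$ if $x\in I_0$. Let $C_2$ be the constant in (B.6). If $z_k\ge1$, then (B.6) gives $\xi_k\le C_2/k$ for rising $k$ and $\xi_{k-1}\ge-C_2/k$ for falling $k$.

Reset $\xi_0=0$, and move every other $\xi_k$ towards zero by $\min(|\xi_k|,C_2/k)$. This preserves (B.6) and (B.7) with larger constants. Now, whenever $z_k\ge1$, we have $\xi_k\le0$ for rising $k$ and $\xi_{k-1}\ge0$ for falling $k$.

Put $\psi_0=0$ and $\psi_k=\xi_k/x_k$. With $\varepsilon_k=Ch/x_k^2$, condition (B.6) becomes
$$\psi_k-\psi_{k-1}\le\varepsilon_k-\lambda_k\times\begin{cases}(w_k^++\psi_{k-1})^+,&k\text{ rising},\\ (w_k^+-\psi_k)^+,&k\text{ falling}.\end{cases}\tag{B.8}$$
Define a function $\psi$ on $I_k$, $1\le k\le n$, as follows.

- If $z_k<1$, interpolate linearly from $\psi_{k-1}$ to $\psi_k$. Then $\psi_k-\varepsilon_k\le\psi\le\psi_{k-1}+\varepsilon_k$ and $|\beta_k|\le\lambda_ka/h$. So (B.8) gives $a\psi'+\beta_k\psi+g\le2a\varepsilon_k/h\le C$.
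- If $z_k\ge1$ and $k$ is rising, put $\psi=\psi_k-\tau\varepsilon_k$ with $\tau=d/h$. Then $a\psi'\le C$ and
$$\beta_k\psi+g=\beta_k\big[(1-\tau)\psi_k+\tau(\psi_k+w_k^+-\varepsilon_k)\big]\le0 .$$
- If $z_k\ge1$ and $k$ is falling, put $\psi=\psi_{k-1}+\tau\varepsilon_k$. Then $a\psi'\le C$ and
$$\beta_k\psi+g=-|\beta_k|\big[(1-\tau)\psi_{k-1}+\tau(\psi_{k-1}-w_k^++\varepsilon_k)\big]\le0 .$$

Put $\psi=0$ on $I_0$. To the right of $I_n$, let $\psi$ go linearly from $\psi_n$ to $0$ over a unit interval and vanish afterwards.

On each cell $\psi$ starts at or below $\psi_{k-1}$ and ends at or above $\psi_k$, so all its jumps are downward. On $I_k$ we also have $|\psi|\le C/x_k$, hence $|b-b_k||\psi|\le C$. Therefore, apart from finitely many positive points,
$$a\psi'+(b-\hat u)\psi\le C-g .$$

Moreover,
$$\Big|\int_{I_k}\psi-\frac{\xi_k}k\Big|\le\frac{|\xi_k-\xi_{k-1}|}k+\frac C{k^2}.$$
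These errors have a bounded sum, because $(\xi_k-\xi_{k-1})^+\le C/k$ and $\sum(\xi_k-\xi_{k-1})/k$ is bounded by summation by parts. Thus (B.7) shows that $\varphi(y)=\int_x^y\psi$ satisfies $\varphi\ge-C$ on $[0,\infty)$.

Apply the Itô–Tanaka formula to $e^{-\delta t}\varphi(X(t))$. The local time terms are nonpositive. The process spends no time at the exceptional points, since $\sigma\neq0$ there. As $\varphi(x)=0$, we get
$$-C\le\mathbb E\,e^{-\delta T}\varphi(X(T))\le\mathbb E\int_0^Te^{-\delta t}\big(C-g(X(t))\big)\,dt .$$
Let $T\to\infty$. ∎

### B.3. Proofs of the first-order results

*Proof of Theorem 2.3, and of Theorem 2.5 for $\theta\ge1$.* By Lemma B.2 and verification, $V\le W+Ch\Phi$. Itô's formula for $W-Ch\Phi$, together with (B.5) and Lemma B.4, gives $\widehat J^h\ge W-Ch\Phi$. Since $|W-V^h|\le Ch$ on the grid,
$$V^h-Ch\Phi\le\widehat J^h\le V\le V^h+Ch\Phi .$$
With stocking, every constant used depends only on $L,\mathcal U,Q,\delta$. ∎

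*Proof of Corollary 2.4.* Replace $p$ by its piecewise linear interpolant in $x$ on $S_h$. This leaves $V^h$ and $\hat u$ unchanged, and changes $V$ and $\widehat J^h$ by at most $\omega(h)/\delta$. Divided by $1+\omega(h)/h$, the interpolant satisfies Assumption 2.1(b). Apply Theorem 2.3 and scale back. ∎

*Proof of Proposition 3.1.* With $v=1-e^{-x}$ we have $p=-\mathcal A^uv-|u|$, so $V=v$ by Itô's formula. Theorem 2.3 gives $|V^h|\le C(x+h)$. Also $|p|\le C(x+|u|)$ and $x\Delta t\le h^2x/(\sigma^2+h)\le Ch^{3/2}$. Hence (A.1) gives $|p^h-p|\le Ch|u|+Ch^{3/2}$.

Since $v''=-e^{-x}$ is concave, $D^+D^-v\le v''$, and therefore
$$\mathcal A_h^uv+p^h\le-\tfrac12|u|-\tfrac14h|b-u|e^{-x}+Ch^{3/2}\le-\tfrac14h|b|e^{-x}+Ch^{3/2}.$$
Let $\varphi$ be smooth, equal to one on the given compact set, and compactly supported where no $b(\cdot,\alpha)$ vanishes. For small fixed $\varepsilon$, the function $v-\varepsilon h\varphi+Ch^{3/2}$ is a supersolution on $S_h$. Lemma A.1 completes the proof. ∎

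## Appendix C. Convergence when $\theta<1$

Here stocking is not available, $\sup p>0$ and $\theta<1$. Put $H(x,\alpha,\xi)=\max_u(p-u\xi)$. It is nonnegative, Lipschitz in $(x,\xi)$, and zero for $\xi\ge L$. We write $\mathcal E$ for $\mathcal E(h)$, and note that $h\le\mathcal E=o(h^\theta)$.

### C.1. The value function near extinction

**Lemma C.1.** *$V$ is $C^2$ on $(0,\infty)$ and solves $\mathcal A^0V+H(x,\alpha,V')=0$ there. On $(0,1)$,*
$$0\le V\le Cx^\theta,\qquad|V'|\le Cx^{\theta-1},\qquad V''\le Cx^{\theta-2}.$$
*For grid points $x\ge r>0$,*
$$\big|\max_u(\mathcal A_h^uV+p^h)\big|\le C_rh\Phi .\tag{C.1}$$

*Proof.* By Lemma A.2 and (B.2), $W,W',W''$ are bounded and $\mathcal A^0W+H(x,\alpha,W')=O(h)$ on compact subsets of $(0,\infty)$. Along a subsequence, $W$ therefore converges to a bounded $C^2$ solution $\bar V$. It inherits the bounds of Lemmas A.2 and A.3.

Apply Itô's formula to $\bar V\ge0$ until $X$ falls to $r$, and let $r\to0$. Once $X$ reaches $0$ it stays there, by comparison with the uncontrolled equation. Then $U=0$ almost everywhere and nothing more is earned. Thus $V\le\bar V$.

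Conversely, use $\hat u$ until $X$ falls to $r$, and use $0$ afterwards. By (B.2) this earns at least $W-C_rh\Phi-Cr^\theta$. Letting $h\to0$ and then $r\to0$ gives $V\ge\bar V$.

For $x\ge r$ we have $|V'|+|V''|\le C_r/x$. Differentiating the equation gives $a|V'''|\le C_rx$ almost everywhere. Taylor's formula now yields (C.1). ∎

**Lemma C.2.** *There is $c_0>0$ such that $V^{(j)}=c_0\phi_\theta^{(j)}+o(x^{\theta-j})$ as $x\to0$, for $j=0,1,2,3$.*

*Proof.* We use the strong maximum principle in the following form. Suppose $f\ge0$ is locally Lipschitz on $(0,\infty)\times\mathcal M$ and satisfies $\mathcal A^0f\le0$ or $\mathcal A_*f\le0$ weakly. If $f$ vanishes at one point, then $f\equiv0$. Indeed, the scalar principle (Gilbarg and Trudinger 2001, Theorem 8.19) makes one component $f(\cdot,\alpha)$ vanish identically. The inequality then forces $f(\cdot,\alpha')\equiv0$ whenever $q_{\alpha\alpha'}>0$, and $Q$ is irreducible.

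We have $\mathcal A^0V\le0$. Also $V\not\equiv0$, since otherwise the equation would give $p\le0$. Hence $V>0$ on $(0,\infty)$.

By (A.4), the function $\Omega_+=\phi_\theta+M\phi_{\theta+1}$ satisfies $\mathcal A^0\Omega_+\ge0$ near zero for large $M$. Put $m(r)=\min_\alpha V(r,\alpha)/\Omega_+(r,\alpha)$. Both functions vanish at zero, so the weak maximum principle gives $V\ge m(r)\Omega_+$ on $(0,r)$ for small $r$. Therefore $m(r)$ increases to a limit $c_0\in(0,\infty)$ as $r\downarrow0$.

By Lemma C.1, the functions $r^{-\theta}V(r\,\cdot)$ are locally bounded, Lipschitz and semiconcave, uniformly as $r\to0$. Any limit point $v$ satisfies $\mathcal A_*v\le0$ weakly, and $\min_\alpha(v-c_0\phi_\theta)=0$ at every $x$. The strong maximum principle gives $v=c_0\phi_\theta$. This is the case $j=0$.

The case $j=1$ follows, because derivatives of uniformly semiconcave functions converge wherever the limit is differentiable. In particular $V'\to\infty$, so $H=0$ and $\mathcal A^0V=0$ near zero. Solve this linear equation for $V''$, differentiate once, and compare with $\mathcal A_*\phi_\theta=0$. This gives the cases $j=2,3$. ∎

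If $f(0)=0$ and $|f^{(j)}(y)|\le\varepsilon y^{\theta-j}$ on $(0,2x]$ for $j\le3$, then $|\mathcal A_h^0f-\mathcal A^0f|\le C\varepsilon hx^{\theta-1}$ at a grid point $x\in(0,1]$. This is Taylor's formula for $x\ge2h$ and a direct estimate for $x=h$. For $f=x^\theta$, both $f''$ and $f^{(4)}$ are negative, and so
$$D^+D^-f-f''\le-ch^2x^{\theta-4},\qquad b^+D^+f-b^-D^-f-bf'\le-ch|b|x^{\theta-2}.$$
Apply these facts to $c_0\phi_\theta$ and $V-c_0\phi_\theta$. At all positive grid points in a fixed neighbourhood of zero we obtain
$$-Chx^{\theta-1}\le\mathcal A_h^0V\le hx^{\theta-1}\big(o(1)-c|\mu_\alpha|-ch/x\big),\qquad D^\pm V\ge cx^{\theta-1},\tag{C.2}$$
where $o(1)\to0$ as $x\to0$, uniformly in $h$.

### C.2. The profile of the error

Define
$$\Theta=\frac{\phi_{\theta-1}-\phi_{-\eta}}{\theta+\eta-1}\quad\text{if }\theta+\eta\ne1,\qquad\Theta=\partial_\gamma\phi_\gamma\big|_{\gamma=-\eta}\quad\text{if }\theta+\eta=1 .$$
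By (A.4), $\mathcal A_*\Theta=-c_*\phi_{\theta-1}$, where $c_*$ equals $(\delta-\Lambda(\theta-1))/(\theta+\eta-1)$ or $-\Lambda'(-\eta)$ respectively. Convexity of $\Lambda$ gives $c_*>0$ in every case. For large $y$,
$$\Theta(y)\asymp y^\theta\mathcal E(1/y),\qquad|\Theta^{(j)}(y)|\le C\Theta(y)/y^j\quad(j\le3).$$

Modify $\Theta$ on a bounded interval so that it is smooth, nonnegative, and zero near $0$. Let $\chi\ge0$ be a smooth compactly supported function equal to one on $[0,1]$. Put
$$\Psi(x,\alpha)=h^\theta\,\Theta(x/h,\alpha)\,\chi(x),$$
so that $0\le\Psi\le Ch^\theta$.

For $Kh\le x\le1/2$ with $K$ large, both $\mathcal A^0\Psi$ and $\mathcal A_h^0\Psi$ equal $-c_*h\phi_{\theta-1}+O((x+h/x)\Psi)$. In this range
$$x\Psi\le Cx\,\mathcal E(h/x)\le C\mathcal E,\qquad(h/x)\Psi\le Chx^{\theta-1}\mathcal E(h/x).$$
Since $\mathcal E(t)\to0$ as $t\to0$, we can fix an integer $K$ such that
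$$\Psi\asymp x^\theta\mathcal E(h/x),\qquad\max(\mathcal A^0\Psi,\mathcal A_h^0\Psi)\le-chx^{\theta-1}+C\mathcal E\qquad(Kh\le x\le\tfrac12).\tag{C.3}$$
We also have
$$\mathcal A_h^0\Psi\ge-Chx^{\theta-1}-C\mathcal E,\qquad|D^\pm\Psi|\le Cx^{\theta-1}\qquad(h\le x\le\tfrac12),\tag{C.4}$$
$$\Psi+|\mathcal A^u\Psi|+|\mathcal A_h^u\Psi|\le C_r\mathcal E\qquad(x\ge r).\tag{C.5}$$
For $x\le Kh$, (C.4) only uses $0\le\Psi\le Ch^\theta$.

**Lemma C.3.** *At grid points $x\ge Kh$,*
$$c\Psi-C\mathcal E\Phi\le V-V^h\le C\Psi+C\mathcal E\Phi .$$
*There is also a function $f_0\ge V^h$ that is a supersolution at all positive grid points and satisfies $|f_0-V|\le C_rh\Phi$ for $x\ge r$.*

*Proof.* Fix a small $\rho>0$ and consider $V-C_1\Psi-C_2\mathcal E\Phi$, with $C_1$ and then $C_2$ large. It is nonpositive at $Kh$. It is a subsolution on $(Kh,\rho]$, by (C.2) and (C.3) with $u=0$. It is a subsolution beyond $\rho$, by (C.1) and (C.5). Lemma A.1 gives the upper bound.

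For the lower bound we first make the residual in (C.2) negative in every regime. Since $\Lambda(1)>\delta$, there is $\alpha_0$ with $\mu_{\alpha_0}>0$. Increase the $(\alpha_0,\alpha_0)$ entry of $G(\theta-1)$ until its Perron eigenvalue exceeds $\delta$, and let $\mathbf n>0$ be the resulting Perron vector. Put $\Gamma=hx^{\theta-1}\mathbf n_\alpha\chi(x)$ for $x>0$, and $\Gamma(0)=0$. At grid points in $(0,1/2]$,
$$\mathcal A_h^0\Gamma\ge hx^{\theta-1}\big(c-C\mathbf 1_{\{\alpha=\alpha_0\}}-Cx-Ch/x\big),\qquad|D^\pm\Gamma|\le Cx^{\theta-1}.$$
Choose $\varepsilon_1$ small and then $\rho$ small. By (C.2), on $(0,\rho]$,
$$\mathcal A_h^0(V-\varepsilon_1\Gamma)\le-chx^{\theta-1},\qquad D^\pm(V-\varepsilon_1\Gamma)\ge2L+cx^{\theta-1}.$$
By (A.2) on $(0,\rho]$ and (C.1) beyond, $f_0=V-\varepsilon_1\Gamma+Ch\Phi$ is a supersolution at all positive grid points. By (C.4) and (C.5), so is $f_0-\varepsilon_2\Psi+C\mathcal E\Phi$ for a small fixed $\varepsilon_2$. Both are nonnegative at $0$, so both dominate $V^h$ by Lemma A.1. Since $\Gamma\ge0$, the lower bound follows. ∎

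### C.3. Proof of Theorem 2.5 for $\theta<1$

*Part (c).* For $x\le Kh$, both $V$ and $V^h$ lie in $[0,Ch^\theta]$. For $Kh\le x\le1$, Lemma C.3 gives $|V-V^h|\le Ch^\theta$. At $x=Kh$ it gives $V-V^h\ge ch^\theta-C\mathcal E$, and $\mathcal E=o(h^\theta)$.

*Part (b).* For $\sqrt h\le x\le1/2$, (C.3) gives $\Psi\ge c\,x^{-\min(1-\theta,\eta)}\mathcal E$. By Lemma C.3 there is $R_0>0$ such that $V-V^h\ge\mathcal E$ on $[\sqrt h,R_0]$. This settles the case $\theta+\eta>1$.

Now let $\theta+\eta\le1$, so that $h=o(\mathcal E)$, and let $R>R_0$. For large $M$ and small $h$, the function $\varphi=e^{-Mx}-e^{-M(R+1)}$ satisfies $\mathcal A_h^u\varphi\ge0$ on $[R_0,R+1]$ for all $u$. Hence $f_0-\mathcal E\varphi/2$ is a supersolution on $(R_0,R+1)$.

This function dominates $V^h$ at the left neighbour of that interval, where $f_0-V^h\ge\mathcal E-Ch$. It also does so at the right neighbour, where $\varphi\le0$. Lemma A.1 gives $V-V^h\ge c\mathcal E-Ch$ on $[R_0,R]$, which proves (b).

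*Part (a).* The bound on $|V-V^h|$ follows from Lemma C.3 and (C.5). It remains to bound $\widehat J^h$ from below.

We first show that the chain does not harvest small populations, except possibly in a bounded number of cells. Let $0<\varepsilon<1$, $k\ge1/\varepsilon$ and $j=k+\lceil\varepsilon k\rceil$, with $x_k$ small. The bound $w_i\le Cx_i^{\theta-2}$, part (c) and Lemma C.2 give
$$\zeta_k\ge\frac{V^h(x_j)-V^h(x_k)}{x_j-x_k}-C\varepsilon x_k^{\theta-1}\ge\big(c-C\varepsilon-C\varepsilon^{-1}k^{-\theta}\big)x_k^{\theta-1}.$$
So there are an integer $K_1\ge K$ and $\rho>0$ such that $\min(\zeta_{k-1},\zeta_k)>2L$ for $K_1\le k\le\rho/h$. For these $k$, (A.2) forces $u_k=0$. Then (A.3) gives $|w_k|\le Cx_k^{\theta-2}$.

By (B.1), $\mathcal A^{\hat u}W+p\ge-Chx^{\theta-1}$ on these cells. By (B.2), it is at least $-Ch\Phi$ on all later cells. In view of (C.3) and (C.5), the function
$$f=W-C_1\Psi-C_2\mathcal E\Phi$$
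satisfies $\mathcal A^{\hat u}f+p\ge0$ on $(K_1h,\infty)$ once $C_1$ and then $C_2$ are large.

We next check the boundary condition at $K_1h$. Comparing $u_k$ with $0$ in (A.1), and using (A.2) and $\zeta_k\ge-C$, we find
$$p(x,\alpha,\hat u)\ge-C\hat u-Ch .$$
By (A.5), verification applies to $-C\Omega-Ch$ on a fixed interval $(0,\rho')$, since $\widehat J^h(0)=0$ and $\widehat J^h\ge-L/\delta$. It gives $\widehat J^h(K_1h)\ge-Ch^\theta$. Also $W(K_1h)\le Ch^\theta$ and $\Psi(K_1h)\ge ch^\theta$. Thus $f\le\widehat J^h$ at $K_1h$ if $C_1$ is large enough.

Verification now gives $\widehat J^h\ge f$ on $(K_1h,\infty)$. At grid points $x\ge r$, Lemma A.2 and (C.5) turn this into $\widehat J^h\ge V^h-C_r\mathcal E\Phi$. Together with the bound on $|V-V^h|$, this proves (a). ∎
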